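\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\def\R{\mathbb R}
\def\U{\mathcal U}
\def\D{\mathcal D}
\def\T{\mathcal T}
\def\I{\mathcal I}
\def\B{\mathcal B}
\def\dd{\,\mathrm d}

\begin{document}

\title{Sharp iteration bounds for the Sakawa-Shindo algorithm with quadratic control cost, with applications to delayed epidemics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
With a large enough penalty, the Sakawa-Shindo algorithm for time-delay systems meets a tolerance $\eta$ in $O(1/\eta)$ iterations. We determine how far this bound can be lowered for the continuous-time iteration on control-affine problems with box constraints, a positive diagonal quadratic control cost, and data smooth in the state and measurable in time. Without delays, or on a horizon not exceeding the smallest delay, the worst-case exponent of $1/\eta$ is exactly $1/2$, $3/4$ and $1$ in state dimension one, two and at least three. Each lower bound holds on a fixed problem, for all small tolerances, from an open set of initial controls. The same exponents occur in a delayed SIR model with two, three and four patches and a small infection weight, controlled over one incubation period, when only its continuous history is varied. With five patches, or for a scalar nonconvex linear-quadratic problem with three delays, the iteration count can exceed any prescribed non-increasing integrable function of $\eta$, and integrability is necessary.
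\end{abstract}

\section{Introduction}

Each iteration of an indirect method for an optimal control problem (OCP) integrates the state and co-state equations, so its cost is governed by the number of iterations. The method of Sakawa and Shindo \cite{SS}, further analysed in \cite{Bonnans}, was extended to systems with state delays by Katz, Cal\`a Campana and Giordano \cite{KCG}. Their algorithm, ESSA, stops when the squared $L^2$ norm of the control update is at most $\eta$. They prove that, for a large penalty, this takes $N(\eta)=O(1/\eta)$ iterations. A general argument \cite{GST} gives $o(1/\eta)$ on each fixed problem.

In general smooth optimisation the exponent $1$ is known to be sharp. However, the slow examples of \cite{CGT,GST} have unbounded iterates, and the oracle bounds of \cite{CDHS,Fixed} let the objective depend on the tolerance. None of these results concerns the structure met in applications of ESSA: few states, smooth dynamics and a Hamiltonian that is strongly convex in the control.

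Here, we find the exact worst-case exponents for such OCPs (Section~\ref{sec:ocp}) when there are no delays or the horizon does not exceed the smallest delay. After isolating three inequalities satisfied by ESSA (Section~\ref{sec:essa}), we improve the bound to $O(\eta^{-1/2})$ for one state and $O(\eta^{-3/4})$ for two (Section~\ref{sec:upper}). In Section~\ref{sec:lower}, we build a function with a long, slowly descending valley and show that saturation of a single control can reproduce it. In Section~\ref{sec:epi}, we obtain matching exponents in a multi-patch SIR model with an incubation delay. We also show that, on longer horizons, delays destroy the improvement even for one state. With five patches, or one state and three delays, no asymptotic restriction on $N$ stronger than $\int_0^1N(\eta)\dd\eta<\infty$ holds. A characterisation of this form was obtained for the energy decay of convex gradient flows in \cite{SW}.

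The upper bound adapts Yomdin's counting of near-critical values \cite{Yomdin}, used for derivatives of bounded variation in \cite{BKK}. The valley builds on Whitney's nested cells joined by arcs \cite{Whitney}. Its realisation uses the Fourier approach to ridge approximation \cite{Barron,KB}.

\textbf{Notation.} We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and product of $L^2([0,T])$, $P_U$ for the projection onto $U$, and $s_+=\max\{s,0\}$. The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide constants that may depend on the problem and on the constant $a$ of Definition~\ref{def:run}, but not on $\eta$, the iteration or the scale under consideration.

\section{Optimal Control with Delays and Quadratic Control Cost}\label{sec:ocp}

Given delays $0<h_1<\dots<h_k$, with $k=0$ allowed, set $\mathrm X_h(t)=(x(t),x(t-h_1),\dots,x(t-h_k))$. We consider
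\begin{align}
\dot x&=f_0(t,\mathrm X_h)+G(t,\mathrm X_h)u,\label{eq:sys}\\
J(u)&=\int_0^T\!\Big(\ell_0(t,\mathrm X_h)+\ell_1(t,\mathrm X_h)^\top u+\tfrac12|u|^2\Big)\dd t,\label{eq:cost}
\end{align}
with $x(t)\in\R^n$ and a continuous history $\phi$. The set $\U$ of measurable controls with values in a compact box $U\subset\R^m$ carries the $L^2$ distance.

\begin{assumption}\label{as:data}
The functions $f_0,G,\ell_0,\ell_1$ are measurable in $t$ and of class $C^3$ in $\mathrm X$. They are bounded together with their $\mathrm X$-derivatives up to order three.
\end{assumption}

\begin{remark}
These OCPs satisfy Assumptions 1 and 2 of \cite{KCG}, with a constant envelope and $H_{uu}=I$. A constant positive diagonal control weight reduces to \eqref{eq:cost} by rescaling. The bounds in Assumption~\ref{as:data} matter only near the reachable set, and our examples are understood to be cut off away from it.
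\end{remark}

Let $\lambda$ be the co-state of $u$, as in \cite[eq.~(8)]{KCG}, and let $\Sigma(u)=-(\ell_1+G^\top\lambda)$, evaluated along the trajectory of $u$. The gradient of $J$ is $u-\Sigma(u)$. By Gr\"onwall's inequality, the state, the co-state and $\Sigma$ are bounded Lipschitz maps from $\U$ to $L^\infty$; see \cite[Sec.~IV]{KCG}. Hence
\begin{equation}\label{eq:taylor}
J(v)-J(u)=\langle u-\Sigma(u),v-u\rangle+O(\|v-u\|^2).
\end{equation}
The integrated defect in the minimum principle is
\begin{equation}\label{eq:defect}
\D(u)=\max_{v\in\U}\Big\{\langle\Sigma(u)-u,v-u\rangle-\tfrac12\|v-u\|^2\Big\}.
\end{equation}
It depends only on the functional $J$, and not on the choice of state variables. Strong concavity of the expression in \eqref{eq:defect} and the variational inequality for $P_U$ give, respectively,
\begin{align}
\|u-P_U\Sigma(u)\|^2&\le2\D(u),\label{eq:D1}\\
2\D(u)&\le\|\Sigma(u)-g\|^2\quad\text{if }u=P_Ug.\label{eq:D2}
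\end{align}

\section{ESSA as a Descent Method}\label{sec:essa}

Let $C\succ0$ be the diagonal penalty and $\Delta^i=u^i-u^{i-1}$. An iteration of ESSA computes the co-state $\lambda^{i-1}$ of $u^{i-1}$. It then integrates \eqref{eq:sys} forwards, choosing $u^i(t)$ to minimise over $v\in U$
\[
\tfrac12|v|^2-\tilde\Sigma(t)^\top v+(v-u^{i-1}(t))^\top C(v-u^{i-1}(t)),
\]
where $\tilde\Sigma=-(\ell_1+G^\top\lambda^{i-1})$ is evaluated along the new state.

By \cite[Prop.~5]{KCG}, there is a constant $M_5$ of the problem such that $J(u^i)-J(u^{i-1})\le-\xi_0\|\Delta^i\|^2$, where $\xi_0=2\lambda_{\min}(C)+\frac12-M_5$. We call $C$ \emph{admissible} if $\xi_0>0$. This is the hypothesis of the termination bound \cite[Cor.~3]{KCG}, and under it the penalty is never updated. We continue the iteration indefinitely and set
\[
N(\eta)=\min\{i\ge1:\|\Delta^i\|^2\le\eta\}.
\]
We only use the following variant of the descent conditions of \cite{ABS}.

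\begin{definition}\label{def:run}
Given $a>0$, a sequence $\{u^i\}\subset\U$ is an \emph{$a$-run} if, for all $i\ge1$,
\begin{gather}
J(u^i)\le J(u^{i-1})-a\|\Delta^i\|^2,\label{eq:R1}\\
a\D(u^i)\le\|\Delta^i\|^2\le a^{-1}\D(u^{i-1}).\label{eq:R2}
\end{gather}
\end{definition}

\begin{proposition}\label{prop:run}
For each admissible $C$ there is $a>0$ such that ESSA generates an $a$-run from every $u^0\in\U$.
\end{proposition}
\begin{proof}
Only \eqref{eq:R2} needs proof. The minimisation gives $u^i=P_U(\tilde\Sigma-2C\Delta^i)$, and $\|\Sigma(u^i)-\tilde\Sigma\|\lesssim\|\Delta^i\|$. Thus \eqref{eq:D2} yields the first inequality.

Testing the variational inequality for $u^i(t)$ with $u^{i-1}(t)$ gives $|\Delta^i|^2\le(\tilde\Sigma-u^{i-1})^\top\Delta^i$ a.e. Let $\mathfrak d(t)\ge0$ be the pointwise maximum whose integral is $\D(u^{i-1})$. Then
\[
\tfrac12|\Delta^i|^2\le\mathfrak d+|\tilde\Sigma-\Sigma(u^{i-1})|\,|\Delta^i|.
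\]
The functions $\tilde\Sigma$ and $\Sigma(u^{i-1})$ differ only through the state, which depends causally on the control. Hence $|\Delta^i(t)|^2\lesssim\mathfrak d(t)+\int_0^t|\Delta^i|^2\dd s$, and Gr\"onwall's inequality concludes.
\end{proof}

\begin{corollary}\label{cor:int}
For every $a$-run, $N$ is non-increasing and $\int_0^1N(\eta)\dd\eta<\infty$.
\end{corollary}
\begin{proof}
We have $N(\eta)-1\le\#\{i:\|\Delta^i\|^2>\eta\}$. The integral of the right-hand side over $\eta>0$ is $\sum_i\|\Delta^i\|^2$, which is finite by \eqref{eq:R1}.
\end{proof}

\section{Improved Guarantees in Low Dimension}\label{sec:upper}

In this section $k=0$ or $T\le h_1$, so the delayed arguments are known functions of time. For each control, the pair $W=(x,\lambda)$ solves an equation $\dot W=V_0(t,W)+V_1(t,W)u$, and $\Sigma(u)=g(t,W)$. Here $V_0,V_1,g$ are $C^2$ in $W$ and grow at most linearly.

Let $\mathcal P\subset\R^n$ be a cube containing $\lambda(0)$ for all controls. For $p\in\mathcal P$, let $W_p=(x_p,\lambda_p)$ solve the same equation with
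\[
u=u_p:=P_Ug(t,W_p),\qquad W_p(0)=(\phi(0),p).
\]
The solutions are uniformly bounded and Lipschitz in $p$. The shooting map $E(p)=\lambda_p(T)$ need not be $C^1$, because of the projection, but it retains some second-order regularity.

\begin{proposition}\label{prop:BV}
The distributional Hessian $D^2E$ is a finite measure on the interior of $\mathcal P$.
\end{proposition}
\begin{proof}
Sample a segment of $\mathcal P$ at equally spaced points with spacing $s$. For a bounded sequence with increments $O(s)$, put $\partial^2y_j=y_{j+1}-2y_j+y_{j-1}$ and $[y]=s^{-1}\sum_j|\partial^2y_j|$. Taylor's formula gives $[\Psi(y)]\lesssim[y]+1$ for $\Psi\in C^2$.

For scalar $y$, considering the two signs of $y_j$ shows that $\partial^2(y_+)_j\ge-|\partial^2y_j|$. Moreover, $\sum_j\partial^2(y_+)_j$ telescopes to $O(s)$. Hence $[y_+]\le2[y]+O(1)$, a discrete form of a result in \cite{Savare}.

Each component of $P_U$ is a constant plus a difference of two positive parts. Therefore the samples of $p\mapsto W_p(t)$ satisfy $[W(t)]\lesssim\int_0^t([W(t')]+1)\dd t'$. By Gr\"onwall's inequality, $[E]=O(1)$, uniformly in the segment and in $s$. Letting $s\to0$ and integrating over parallel segments shows that every pure second directional derivative of $E$ is a finite measure. Polarisation gives the mixed derivatives.
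\end{proof}

Consequently, nearly stationary controls have few possible costs.

\begin{proposition}\label{prop:cover}
Let $n\le2$ and $0<r\le1$. The set $\{J(u):\D(u)\le r^4/a\}$ is covered by $O(r^{-n})$ intervals of total length $O(r^{3-n})$.
\end{proposition}
\begin{proof}
The state of $u_p$ is $x_p$, and its co-state differs from $\lambda_p$ by $O(|E(p)|)$. Thus $\|\Sigma(u_p)-g(\cdot,W_p)\|\lesssim|E(p)|$, and $\D(u_p)\lesssim|E(p)|^2$ by \eqref{eq:D2}. By \eqref{eq:taylor} and the variational inequality for $u_p$,
\[
J(u_p)-J(u_{p'})\lesssim|E(p)||p-p'|+|p-p'|^2 .
\]
Summing along finer and finer subdivisions of a segment gives, for every convex $Z\subset\mathcal P$,
\begin{equation}\label{eq:osc}
\operatorname{osc}_{p\in Z}J(u_p)\lesssim\operatorname{diam}(Z)\sup_Z|E|.
\end{equation}

Now let $\D(u)\le r^4/a$, and let $p$ be the initial co-state of $u$. By \eqref{eq:D1}, the state and co-state of $u$ solve the equation for $W_p$ up to a forcing of norm $O(r^2)$. The co-state of $u$ vanishes at $T$, so $|E(p)|\le c_1r^2$ for a constant $c_1$, and $\|u-u_p\|\lesssim r^2$. Using \eqref{eq:taylor} and \eqref{eq:defect} at both $u$ and $u_p$, we obtain
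\begin{equation}\label{eq:close}
|J(u)-J(u_p)|\lesssim\D(u)+\D(u_p)+\|u-u_p\|^2\lesssim r^4 .
\end{equation}

Divide $\mathcal P$ into $O(r^{-n})$ equal cubes $Q$ of side $\asymp r$. For $n\le2$, the space $W^{2,1}$ of a cube embeds in $L^\infty$. By Poincar\'e's inequality, scaling and mollification, there are affine maps $A_Q$ with
\[
e_Q:=\sup_Q|E-A_Q|\lesssim r^{2-n}|D^2E|(\operatorname{int}Q).
\]
Proposition~\ref{prop:BV} gives $\sum_Qe_Q\lesssim r^{2-n}$.

The point $p$ above lies in one of the convex sets $Z_Q=\{p\in Q:|A_Q(p)|\le c_1r^2+e_Q\}$, on which $|E|\le c_1r^2+2e_Q$. By \eqref{eq:osc} and \eqref{eq:close}, the costs associated with $Z_Q$ lie in one interval of length $O(r^3+re_Q)$. Summing over $Q$ proves the claim.
\end{proof}

\begin{theorem}\label{thm:upper}
Let Assumption~\ref{as:data} hold, with $n\le2$ and either $k=0$ or $T\le h_1$. Then every $a$-run satisfies $N(\eta)\lesssim\eta^{-(n+1)/4}$ for $0<\eta\le1$, uniformly in $u^0$.
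\end{theorem}
\begin{proof}
Consider the indices with $r^4/16<\|\Delta^i\|^2\le r^4$. By \eqref{eq:R2}, their costs $J(u^i)$ lie in the set of Proposition~\ref{prop:cover}. By \eqref{eq:R1}, these costs are at least $ar^4/16$ apart. Hence there are $O(r^{-n}+r^{-1-n})$ such indices. Sum over $r=1,\frac12,\frac14,\dots$ with $r^4>\eta$, and add the $O(1)$ indices with $\|\Delta^i\|>1$.
\end{proof}

\section{Theoretical Limits for ESSA}\label{sec:lower}

Let $\B$ be the space of compactly supported continuous functions $F\colon\R^d\to\R$ with
\[
\|F\|_\B=\int(1+|\xi|)^3|\hat F(\xi)|\dd\xi<\infty .
\]
We construct $F\in\B$ with a slow valley, show that runs cannot leave the valley, and then express $F$ through saturations.

Fix $d\ge1$, $\tau\in(0,\frac12]$ and numbers $\delta_j\ge2^{-j-1}$, $j\ge1$, with sum $1$. For an integer $L\ge8$, set
\begin{gather*}
M=L^d,\qquad b=20dL,\qquad K=\max\{M,b^{3+\tau}\},\\
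\kappa=M/K,\qquad\epsilon=\kappa\min\{b/M,1/4\}.
\end{gather*}
We take $L$ so large that $(2+\ln b)^d<b^\tau$.

\textbf{Generator.} Let $B$ be the closed unit ball and $\mathcal C=(10/b)\{0,\dots,L-1\}^d$. For $c\in\mathcal C$, let $B_c$ be the closed ball with centre $c$ and radius $1/b$. Multiples of balls are concentric. The $M$ balls $4B_c$ are disjoint and lie in $\frac12B$. A \emph{diameter} always means the one parallel to $e_1$, oriented as $e_1$.

Fix a smooth, regular, injective curve $\Gamma_*\colon\R\to\R^d$ with the following properties. It satisfies $\Gamma_*(s)=se_1$ for $|s|\ge\frac34$, stays in $\frac34B$ otherwise, and meets each $4B_c$ exactly by traversing its diameter. For instance, it can follow the rows of balls one after another, returning through the gaps between rows. We order $\mathcal C$ as the balls are visited.

\textbf{Cells.} To a word $Q=c_1\cdots c_l$ over $\mathcal C$, of level $l(Q)=l\ge0$, associate
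\[
z_Q=\sum_{i=1}^lb^{1-i}c_i,\quad\T_Q(z)=b^l(z-z_Q),\quad B_Q=\T_Q^{-1}B .
\]
Reading $Q$ in base $M$ also gives an interval $\I_Q\subset[0,1)$ of length $M^{-l}$.

Let $\theta_1=0$, and let $\theta_{j+1}$ be $\delta_1+\dots+\delta_j$ rounded down to a multiple of $M^{-j}$. Then $\theta_{j+1}-\theta_j\ge\delta_j/2$. Put $\mathfrak j(\theta)=j$ on $[\theta_j,\theta_{j+1})$. A word of level $l$ is a \emph{leaf} if $\mathfrak j=l$ on $\I_Q$, and is \emph{internal} if $\mathfrak j>l$ on $\I_Q$. Both kinds are called \emph{cells}. They form a tree, in which each internal cell $Q$ has the $M$ children $Qc$. There are at least $\delta_jM^j/2$ leaves of level $j$. For a cell of level $l$, define
\[
w_Q=\int_{\I_Q}2^{l-\mathfrak j}\kappa^{\mathfrak j}\dd\theta,\qquad
v_Q=2\int_{\I_Q}\kappa^{\mathfrak j}\dd\theta-w_Q .
\]
Then $0<w_Q\le K^{-l}$. Summing a geometric series shows that $v_Q$ is the sum of $w_{Q'}$ over $Q$ and all its descendants. In particular, $v_Q=w_Q$ for a leaf, and $v_Q=w_Q+\sum_cv_{Qc}$ for an internal cell.

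\textbf{Valley.} Start with the first coordinate axis. For each internal cell, in order of increasing level, replace the diameter of $B_Q$ by $\T_Q^{-1}\Gamma_*([-1,1])$. Only the last cell of each level has infinitely many descendants, so the cells accumulate at a single point $z_\infty$. The resulting curve is simple, and smooth away from $z_\infty$. Let $\Gamma$ be its part from $-e_1$ up to, but excluding, $z_\infty$.

Fix a smooth $\chi$ that equals $1$ on $(-\infty,-2]$ and $0$ on $[2,\infty)$, with $\chi'<0$ in between. Let $\chi_*$ have the same properties, except that $\chi_*'(s)=0$ when $\Gamma_*(s)\in\bigcup_cB_c$. We define functions $\chi_Q,\zeta_Q$ along the curve as follows.
\begin{itemize}
\item For a leaf, they equal $\chi(s)$ and $|\chi'(s)|$ at $\T_Q^{-1}(se_1)$, $|s|\le2$.
\item For an internal cell, they equal $\chi_*(s)$ and $|\chi_*'(s)|$ at the points $\T_Q^{-1}\Gamma_*(s)$, $|s|\le2$, outside the balls $B_{Qc}$.
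\item On the remaining arcs $\zeta_Q=0$, and $\chi_Q$ is extended continuously by constants.
\end{itemize}
The floor, depth and stiffness of the valley are
\begin{gather*}
\Phi=\sum_Qw_Q\chi_Q,\qquad\sigma=\sum_QK^{-l(Q)}\zeta_Q,\\
\varrho=\sum_Q(l(Q)+1)(b^2/K)^{l(Q)}\zeta_Q .
\end{gather*}

For $p\in\Gamma$, let $Q$ be the deepest cell with $p\in2B_Q$, and write $l=l(p)=l(Q)$, $r=b^{-l}$ and $V=K^{-l}$. Within distance $r/(2b)$ of $p$, the curve is a copy at scale $r$ of a piece of $\Gamma_*$ or of a line. There, $l(\cdot)$ differs from $l$ by at most one, and $\zeta_{Q'}$ vanishes unless $Q'$ is $Q$, its parent or a child. Also, the functions $\zeta$ of $Q$ and of its parent have no common zero on the compact part of the curve in $2B_Q\setminus\bigcup_c\operatorname{int}2B_{Qc}$. There are finitely many such local pictures. Hence, with primes denoting arclength derivatives,
\begin{equation}\label{eq:local}
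\begin{gathered}
\textstyle\sum_{Q'}\zeta_{Q'}\asymp1,\quad\sigma\asymp V,\quad\varrho\asymp(l+1)V/r^2,\\
|\Phi'|+|\sigma'|\lesssim V/r,\qquad|\varrho'|\lesssim\varrho/r .
\end{gathered}
\end{equation}
For the same reason, there is a small $r_0>0$ such that $(p,\nu)$ are tubular coordinates, with uniform bounds at scale $r$, on
\[
\Omega=\{p+\nu:\ p\in\Gamma,\ \nu\text{ normal at }p,\ |\nu|<r_0b^{-l(p)}\}.
\]
As $p\to z_\infty$ along $\Gamma$, we have $l(p)\to\infty$, and $\Phi$ decreases strictly to a limit $\Phi_\infty$.

\begin{proposition}\label{prop:F}
If $r_0$ is small, there exists $F\in\B$ such that $F(p+\nu)=\Phi(p)+\varrho(p)|\nu|^2$ on $\Omega$.
\end{proposition}
\begin{proof}
Let $\mathcal N$ be the union of the balls $3B_c$ and a thin tube around $\Gamma_*$. The \emph{foot} $\Gamma_*(s)$, $s=s(z)$, of $z\in\mathcal N$ is its orthogonal projection on the diameter if $z\in3B_c$, and its nearest point on $\Gamma_*$ if $z$ is in the tube. The two definitions agree on the overlap. Let $\chi_c(s)=\chi(be_1^\top(\Gamma_*(s)-c))$ while $\Gamma_*(s)\in4B_c$, with value $1$ before and $0$ after. On $\mathcal N$, put
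\begin{gather*}
\psi_*=\chi_*(s)-\chi(z_1),\qquad\psi_c=\chi_c(s)-\chi(z_1),\\
\psi_{\rm in}=|\chi_*'(s)|\,|z-\Gamma_*(s)|^2 .
\end{gather*}
These functions vanish for $|z_1|\ge2$, so they extend to smooth functions supported in $3B$. Extend $\psi_{\rm lf}=|\chi'(z_1)||z-z_1e_1|^2$ in the same way from a tube around the axis. Take $\psi_0\in C_c^\infty$ equal to $\chi(z_1)$ on $3B$. With $y_Q=(l(Q)+1)K^{-l(Q)}$, define
\begin{multline}\label{eq:F}
F=\psi_0+\sum_{Q\text{ leaf}}y_Q\,\psi_{\rm lf}\circ\T_Q\\
+\sum_{Q\text{ internal}}\Big(w_Q\psi_*+\sum_cv_{Qc}\psi_c+y_Q\psi_{\rm in}\Big)\circ\T_Q .
\end{multline}

\emph{Values on $\Omega$.} Let $z=p+\nu$. Only the cells with $z\in3B_Q$ contribute. They form a chain $Q_0,Q_1,\dots$ that ends at level $l(p)$ or $l(p)+1$. For each internal $Q_i$, we have $\T_{Q_i}z\in\mathcal N$. Either its foot is $\T_{Q_i}p$, or both $z$ and $p$ lie in $B_{Q_{i+1}}$, across which $\chi_*$ is constant. In both cases,
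\[
\chi_*(s)=\chi_{Q_i}(p),\qquad\psi_{\rm in}(\T_{Q_i}z)=b^{2i}\zeta_{Q_i}(p)|\nu|^2 .
\]
A leaf at the end of the chain satisfies the analogous identities. Thus the terms with coefficients $y_Q$ add up to $\varrho(p)|\nu|^2$.

Among the other terms, an internal $Q_i$ contributes $-v_{Q_i}\chi((\T_{Q_i}z)_1)$. This cancels the term $v_{Q_i}\chi_c(s)$ of its parent, or $\psi_0$ once the latter is multiplied by $v_{Q_0}$; we normalise $\psi_0$ in this way. If the chain ends in a leaf $Q$, the uncancelled term of its parent is $w_Q\chi_Q(p)$. A child $Q_ic$ outside the chain contributes $v_{Q_ic}$ if it comes after $p$, and $0$ otherwise. This equals the sum of $w_Q\chi_Q(p)$ over that child and its descendants. The total is $\Phi(p)$.

\emph{The norm.} Fix $\psi\in C_c^\infty$ and coefficients $\omega_Q$ on the words of level $l$. The vectors $n_Q=b^lz_Q/10$ have integer entries. Rescaling the Fourier variable by $b^l$ and using the rapid decay of $\hat\psi$ gives
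\begin{equation}\label{eq:fourier}
\Big\|\sum_Q\omega_Q\psi\circ\T_Q\Big\|_\B\lesssim b^{3l}\!\int_{[0,1]^d}\Big|\sum_Q\omega_Qe^{2\pi\mathrm in_Q^\top t}\Big|\dd t .
\end{equation}
Suppose first that $\omega$ is the indicator of the words with a given prefix of length $l-j$. Then the integral is the $d$-th power of $\int_0^1\prod_{i=0}^{j-1}|D(b^it)|\dd t$, where $D(t)=\sum_{q=0}^{L-1}e^{2\pi\mathrm iqt}$. We bound it as is done for integers with restricted digits \cite{Maynard}. Since $|D(t)|\le\min\{L,1/(2\operatorname{dist}(t,\mathbb Z))\}$,
\[
\frac1b\sum_{q=0}^{b-1}\Big|D\Big(\frac{t+q}b\Big)\Big|\le A:=2+\ln b .
\]
Thus $\int_0^1|D(t)|g(bt)\dd t\le A\int_0^1g\dd t$ for every $1$-periodic $g\ge0$. By induction, the integral in \eqref{eq:fourier} is at most $A^{dj}\le A^{dl}$.

A final segment of the words of level $l$, in lexicographic order, is a disjoint union of at most $lM+1$ such prefix classes. For its indicator, the integral is therefore $O((l+1)A^{dl})$. By Abel summation, the same bound, multiplied by $\max|\omega_Q|$, holds when $\omega$ is monotone on a lexicographic interval and zero outside it.

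The leaves and the internal cells of level $l$ form two such intervals. Because $\mathfrak j$ is non-decreasing and $\kappa\le1$, the coefficients $w_Q$ are monotone. For fixed $c$, the coefficients $v_{Qc}$ are a difference of two monotone sequences of size $O(K^{-l})$. Hence level $l$ contributes $O((l+1)^2(b^3A^d/K)^l)$ to $\|F\|_\B$. This is summable, since $A^d<b^\tau$.
\end{proof}

We next specify how an OCP has to be related to $F$.

\begin{definition}\label{def:emul}
An OCP \emph{emulates} $F$ if there are a Lipschitz map $z\colon\U\to\R^d$ and constants $c_0>0$, $J_0$ such that $\tilde J=c_0(J-J_0)$ and $\Theta(u)=\tilde J(u)-F(z(u))$ satisfy:
\begin{enumerate}
\item[(E1)] if $|z(u)|<4$, then $\Theta(u)\ge0$; if also $\Theta(u)$ is small enough, then $\D(u)\asymp\Theta(u)+|\nabla F(z(u))|^2$;
\item[(E2)] for every $|p|<4$, some $u\in\U$ has $\tilde J(u)\le F(p)$ and $|z(u)-p|\lesssim|\nabla F(p)|$.
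\end{enumerate}
\end{definition}

\begin{proposition}\label{prop:trap}
Let an OCP emulate the function of Proposition~\ref{prop:F}. For every $a>0$, there are a nonempty open set $\mathcal V\subset\U$ and $c_2>0$ such that each $a$-run starting in $\mathcal V$ satisfies, for all large $j$,
\begin{equation}\label{eq:count}
N(\eta)\ge c_2\delta_j(MK/b^2)^j\quad\text{whenever }\eta\le c_2\epsilon^{2j}.
\end{equation}
\end{proposition}
\begin{proof}
On $\Omega$, the normal part of $\nabla F$ is $2\varrho\nu$, and the tangential part has size $\asymp|\Phi'+\varrho'|\nu|^2|$. By \eqref{eq:local}, $|\varrho'||\nu|^2\lesssim\varrho|\nu|$, so $|\nabla F|\asymp|\Phi'|+\varrho|\nu|$. If $z(u)=p+\nu\in\Omega$ and $\Theta(u)$ is small, (E1) therefore gives
\begin{equation}\label{eq:Dtube}
\tilde J-\Phi=\Theta+\varrho|\nu|^2,\qquad\D\asymp\Theta+|\Phi'|^2+\varrho^2|\nu|^2 .
\end{equation}

Let $\mathcal V$ consist of the controls with $z(u)=p+\nu\in\Omega$ and
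\[
\tilde J(u)<\Phi(p)+\sigma(p),\qquad\tilde J(u)<\Phi_\infty+\tau_0 .
\]
Taking $\tau_0$ small makes $\Theta$ small and $l(p)$ as large as we wish on $\mathcal V$. Below, $o(\cdot)$ refers to $l\to\infty$. Since $K>b^3$, we have $V=o(r^2)$ and $\varrho=o(1)$.

On $\mathcal V$, we have $|\nu|^2<\sigma/\varrho=o(r^2)$, so $z(u)$ is interior to $\Omega$ and $\mathcal V$ is open. To see that it is nonempty, apply (E2) at a point $p\in\Gamma$ near $z_\infty$. Then $z(u)$ is within $O(V/r)=o(r)$ of $p$. At its foot on $\Gamma$, the floor differs from $\Phi(p)$ by $O(V^2/r^2)=o(V)$, so $u\in\mathcal V$.

\emph{Invariance.} Write $z(u^i)=p_i+\nu_i$, and let $u^{i-1}\in\mathcal V$. By \eqref{eq:local} and \eqref{eq:Dtube}, $\D(u^{i-1})\lesssim V$. By \eqref{eq:R2}, $\|\Delta^i\|\lesssim\sqrt V=o(r)$. Hence $z(u^i)\in\Omega$, and the arc from $p_{i-1}$ to $p_i$ has length $O(\|\Delta^i\|)$. Also, $\tilde J(u^i)<\Phi_\infty+\tau_0$, so $\Theta(u^i)<\tau_0$.

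In this step, $\tilde J-\Phi-\sigma$ increases by at most
\[
-ac_0\|\Delta^i\|^2+O(V/r)\|\Delta^i\| .
\]
Suppose that $u^i\notin\mathcal V$. Then this increase is positive, so $\|\Delta^i\|\lesssim V/r$, and \eqref{eq:R2} gives $\D(u^i)\lesssim V^2/r^2$. On the other hand, \eqref{eq:Dtube} and $\varrho\le1$ give
\[
\D(u^i)\gtrsim\varrho\,(\tilde J(u^i)-\Phi(p_i))\ge\varrho\sigma\gtrsim lV^2/r^2 .
\]
For large $l$ this is a contradiction. Thus the run stays in $\mathcal V$.

\emph{No early termination.} By \eqref{eq:R2} and \eqref{eq:Dtube}, $\|\Delta^i\|\gtrsim|\Phi'(p_i)|$. Since $\Delta^i\to0$, it follows that $p_i\to z_\infty$.

Let $\Gamma_j$ be the part of $\Gamma$ up to the exit from the last leaf of level $j$. If $\zeta_Q\ne0$ somewhere on $\Gamma_j$, then $\I_Q$ starts before $\theta_{j+1}$, and $l=l(Q)\le j$. The set $\I_Q\cap[0,\theta_{j+2})$ then has length at least $\min\{M^{-l},2^{-j-3}\}$, and $\mathfrak j\le j+1$ on it. Consequently,
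\[
b^lw_Q\gtrsim\kappa^j\min\{(2b/M)^l2^{-j},4^{-j}\}\ge\epsilon^j .
\]
Hence $|\Phi'|\asymp\sum_Qb^{l(Q)}w_Q\zeta_Q\gtrsim\epsilon^j$ on $\Gamma_j$. For $\eta\le c_2\epsilon^{2j}$ with $c_2$ small, the stopping test fails until $p_i$ has left $\Gamma_j$.

\emph{Counting.} For large $j$, all leaves of level $j$ lie ahead of $p_0$. For such a leaf, let $i_1$ and $i_2$ be the first indices at which $p_i$ has passed the start and the midpoint of its diameter. The steps are small compared with the local scale, so $p_{i_1}$ and $p_{i_2}$ are within $o(b^{-j})$ of these two points. Therefore $\|u^{i_2}-u^{i_1}\|\gtrsim b^{-j}$, while
\[
\tilde J(u^{i_1})-\tilde J(u^{i_2})\le\Phi(p_{i_1})+\sigma(p_{i_1})-\Phi(p_{i_2})\lesssim K^{-j}.
\]
The Cauchy-Schwarz inequality and \eqref{eq:R1} give $b^{-2j}\lesssim(i_2-i_1)K^{-j}$. The ranges $(i_1,i_2]$ of different leaves are disjoint, and they precede the exit from $\Gamma_j$. There are at least $\delta_jM^j/2$ of them, which proves \eqref{eq:count}.
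\end{proof}

Finally, minimising over a saturated control produces squares of positive parts. These can reproduce any $F\in\B$.

\begin{proposition}\label{prop:ridge}
Let $F\in\B$, and let $\mathcal E$ be smooth near $0\in\R^d$ with $\nabla^2\mathcal E(0)=I$. For every small $\rho>0$, there are a positive multiple $F_\rho$ of $F(\cdot/\rho)$ with $\|F_\rho\|_\B\le\rho$, and continuous functions $\alpha\colon[0,1]\to\R^d$ and $\alpha_0\colon[0,1]\to\R$ with $|\alpha|\le4\sqrt d$ and $|\alpha_0|\le\rho$, such that
\begin{equation}\label{eq:ridge}
\mathcal E(y)-\frac12\int_0^1(\alpha^\top y+\alpha_0)_+^2\dd t-F_\rho(y)
\end{equation}
is affine on $\{|y|\le4\rho\}$.
\end{proposition}
\begin{proof}
Cut $\mathcal E$ off so that it is smooth and supported in $B$, and choose $F_\rho$ with $\|F_\rho\|_\B\le\rho$. For small $\rho$, the function $f=\mathcal E-F_\rho$ is supported in $B$, and $\|f\|_\B$ is bounded independently of $\rho$. By averaging, the sum of $(1+|\xi|)^3|\hat f(\xi)|$ over some translate of $\mathbb Z^d$ is at most $\|f\|_\B$. The real part of the corresponding Fourier series gives
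\[
f(y)=\sum_{j\ge1}g_j(\vartheta_j^\top y)\quad\text{on }B,
\]
with unit vectors $\vartheta_j$ and convergence in $C^3$. Here $|g_j'''|\le m_j$, where $m_j>0$ and $\sum_jm_j=O(1)$. Add $m_js^3/6$ to $g_j(s)$, and cancel it by a new term $m_js^3/6$ in the direction $-\vartheta_j$. After relabelling, we may thus assume $0\le g_j'''\le m_j$.

Let $\varsigma\colon\R\to[0,1]$ be continuous, equal to $1$ on $[-4\rho,4\rho]$ and to $0$ outside $(-5\rho,5\rho)$. Put
\[
\tilde g_j(s)=\frac12\int(s-s')_+^2\,\varsigma(s')g_j'''(s')\dd s' .
\]
Then $\tilde g_j'''=\varsigma g_j'''$ and $|\tilde g_j''|\le10\rho m_j$. On $\{|y|\le4\rho\}$, the function $f-\sum_j\tilde g_j(\vartheta_j^\top\cdot)$ is therefore a quadratic polynomial, with Hessian $I+O(\rho)$. Up to affine terms, it equals
\[
\frac12\sum_{q=1}^d\lambda_q\big[(o_q^\top y)_+^2+(-o_q^\top y)_+^2\big],
\]
with unit eigenvectors $o_q$ and eigenvalues $\lambda_q\in[0,2]$.

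We realise these $2d$ terms on the $2d$ equal subintervals of $[0,\frac12]$, taking $\alpha_0=0$ and $\alpha=\pm\sqrt{8d\lambda_q}\,|\sin4\pi dt|\,o_q$.

For the terms $\tilde g_j$, let $R_j=\sum_{i\ge j}m_i$ and $t_j=m_j/(4\sqrt{R_1R_j})$. Then $\sum_jt_j\le\frac12$, and $m_j/t_j\le4R_1$ tends to zero. Place consecutive intervals of lengths $t_j$ in $[\frac12,1]$. On the $j$-th one, let $s'(t)$ run linearly from $-5\rho$ to $5\rho$, and set
\[
(\alpha,\alpha_0)=\big(10\rho\,\varsigma(s')g_j'''(s')/t_j\big)^{1/2}(\vartheta_j,-s').
\]
This interval contributes exactly $\tilde g_j(\vartheta_j^\top y)$ to $\frac12\int(\alpha^\top y+\alpha_0)_+^2\dd t$. Set $(\alpha,\alpha_0)=0$ elsewhere. The pulses vanish at their endpoints, and their amplitudes are $O(\sqrt\rho)$ and tend to zero as $j\to\infty$. This gives continuity and the stated bounds.
\end{proof}

\section{Slow Runs for Delayed Epidemics}\label{sec:epi}

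We apply the construction to two families of OCPs of the form \eqref{eq:sys}--\eqref{eq:cost}, each with a single control.

\textbf{Family P1.} Take $d+1$ isolated patches subject to a common non-pharmaceutical intervention $u\in[0,u_{\max}]$, with the delayed incidence used in \cite{KCG}:
\[
\begin{cases}
\dot S_j=-\beta(1-u)S_jI_j(t-h),\\
\dot I_j=\beta(1-u)S_jI_j(t-h)-\gamma I_j,\\
\dot R_j=\gamma I_j .
\end{cases}
\]
The cost weighs the control effort against the mean force of infection on the susceptibles:
\[
J=\int_0^1\Big(\frac{u^2}2+w_I\beta(1-u)\frac{\sum_jS_jI_j(t-h)}{\sum_jS_j}\Big)\dd t .
\]
Fix any $\beta,\gamma>0$, $h\ge1$, $u_{\max}\in(0,1]$ and $0<w_I\le u_{\max}^2/(64(d+1)^2)$. The members of the family differ only in their positive continuous history.

\textbf{Family P2.} Take $n=1$, $U=[-1,1]$, $T=2d$, zero history and the $d-1$ delays $h_j=2j$. Let $\dot x=u$ on the intervals $A_j=[2j-2,2j-1)$, $1\le j\le d$, and $\dot x=0$ elsewhere. Put $y_j=\int_{A_j}u\dd t$. For $t\in[T-1,T]$, the entries of $\mathrm X_h(t)$ are the partial sums of $y$, so $y$ is a fixed linear function of $\mathrm X_h(t)$. With $u_*(t)=u(T-1+t)$, the cost is
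\[
J=\tfrac12\|u\|^2+c^\top y-\int_0^1(1-\alpha^\top y-\alpha_0)u_*\dd t .
\]
The members of this linear-quadratic family differ in $c\in\R^d$ and in the continuous coefficients $\alpha,\alpha_0$.

\begin{proposition}\label{prop:emul}
Every $F\in\B$ is emulated by a member of P1 and by a member of P2.
\end{proposition}
\begin{proof}
Let $\bar u=\max U$ and $\Psi(s)=\max_{v\in U}(sv-v^2/2)$. Then
\begin{equation}\label{eq:Psi}
\Psi(s)=\bar us-\tfrac12\bar u^2+\tfrac12(\bar u-s)_+^2\quad\text{for }s\ge0 .
\end{equation}

\emph{P1.} Put $\varphi_j(t)=\beta I_j(t-h)$, which is determined by the history. The logarithms of the final susceptible populations are
\[
\Lambda_j(u)=\ln S_j(0)-\int_0^1(1-u)\varphi_j\dd t .
\]
Up to a constant, $J(u)=\frac12\|u\|^2-w_I\ln\sum_je^{\Lambda_j(u)}$. For a probability vector $q$, define
\[
\mathcal L(u,q)=\tfrac12\|u\|^2-w_Iq^\top\Lambda(u)+w_I\textstyle\sum_jq_j\ln q_j .
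\]
By the Gibbs variational formula, $J(u)=\min_q\mathcal L(u,q)$, attained at $q(u)=S(1)/\sum_jS_j(1)$. As in Toland's duality \cite{Toland}, we minimise in the other order. The minimiser in $u$ is $u_q=P_U(w_I\varphi^\top q)$, with value
\[
F_0(q)=w_I\sum_jq_j\ln q_j-w_Iq^\top\Lambda(0)-\int_0^1\Psi(w_I\varphi^\top q)\dd t .
\]

Since $\Sigma(u)=w_I\varphi^\top q(u)$, we have $J(u)-F_0(q(u))=\D(u)$. Let $\Pi$ be the projection orthogonal to $\mathbf 1=(1,\dots,1)$. The gradient of $F_0$ along the simplex is
\[
w_I\Pi(\ln q-\Lambda(u_q))=w_I\Pi(\ln q-\ln q(u_q)).
\]
At $q=q(u)$, it equals $w_I\Pi(\Lambda(u)-\Lambda(u_q))$, which is $O(\sqrt{\D(u)})$ by \eqref{eq:D1}. This gives (E1) for $F_0$. For any $q$ with positive entries, the same formula gives $|q(u_q)-q|\lesssim|\nabla F_0(q)|$, and $J(u_q)\le F_0(q)$. This gives (E2) for $F_0$.

It remains to turn $F_0$ into $F$. Let $O$ be an isometry of $\R^d$ onto $\mathbf 1^\perp$, let $s_0=\sqrt{(d+1)w_I}$, and write $q=\mathbf 1/(d+1)+Oy/s_0$. Then $\mathcal E(y)=w_I\sum_jq_j\ln q_j$ has Hessian $I$ at $0$. Apply Proposition~\ref{prop:ridge} with $\rho<\bar u/2$, and choose
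\[
w_I\varphi=(\bar u-\alpha_0)\mathbf 1-s_0O\alpha .
\]
This is positive, because $4\sqrt d\,s_0\le\bar u/2$. Moreover, $w_I\varphi^\top q=\bar u-\alpha^\top y-\alpha_0$. By \eqref{eq:ridge} and \eqref{eq:Psi}, $F_0-F_\rho$ is affine for $|y|\le4\rho$. We cancel its linear part by choosing $\ln S(0)$, and complete the history by positive constants so that it is continuous. Definition~\ref{def:emul} now holds with $z=y/\rho$.

\emph{P2.} Apply Proposition~\ref{prop:ridge} with $\mathcal E=|y|^2/2$ and small $\rho$. By \eqref{eq:Psi}, we can choose $c$ so that
\[
F_0(y)=\tfrac12|y|^2+c^\top y-\int_0^1\Psi(1-\alpha^\top y-\alpha_0)\dd t
\]
equals $F_\rho$ plus a constant for $|y|\le4\rho$. For such $y$, let $u_y$ equal $y_j$ on $A_j$, $P_U(1-\alpha^\top y-\alpha_0)$ on the last unit interval, and $0$ elsewhere. Then $y(u_y)=y$ and $J(u_y)=F_0(y)$, which gives (E2).

If $y=y(u)$, then $\Theta_0:=J(u)-F_0(y)\ge\frac12\|u-u_y\|^2$. On $A_j$, we have $\Sigma(u)=y_j-\mathfrak e_j$, where
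\[
\mathfrak e=\nabla F_0(y)+\int_0^1\alpha\,(u-u_y)_*\dd t .
\]
Elsewhere, $P_U\Sigma(u)=u_y$. For small $\rho$ and $\Theta_0$, we have $|y_j-\mathfrak e_j|\le1$. Since $u-y_j$ has zero mean on $A_j$, this gives $\D(u)=\Theta_0+\frac12|\mathfrak e|^2$. Finally, $|\mathfrak e-\nabla F_0(y)|^2\lesssim\Theta_0$, so (E1) holds with $z=y/\rho$.
\end{proof}

\begin{theorem}\label{thm:lower}
If $d\le3$, let $\omega(\eta)=\eta^{-s}$ with $0<s<(d+1)/4$. If $d\ge4$, let $\omega\colon(0,1]\to(0,\infty)$ be any non-increasing integrable function. Each of the families P1 and P2 contains an OCP with the following property. For every $a>0$, there is a nonempty open set $\mathcal V\subset\U$ such that every $a$-run starting in $\mathcal V$ satisfies
\[
\lim_{\eta\to0}N(\eta)/\omega(\eta)=\infty .
\]
In particular, for each admissible penalty, ESSA behaves in this way from a nonempty open set of initial controls.
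\end{theorem}
\begin{proof}
By Propositions~\ref{prop:F}, \ref{prop:trap} and \ref{prop:emul}, it suffices to choose the parameters in \eqref{eq:count}. We use that bound with the $j$ for which $c_2\epsilon^{2j+2}<\eta\le c_2\epsilon^{2j}$.

For $d\le3$, take $\delta_j=2^{-j}$. Here $K=b^{3+\tau}$, and $N(\eta)\gtrsim\eta^{-s'}$ for small $\eta$, where
\[
s'=\frac{\ln(MK/(2b^2))}{2\ln(1/\epsilon)}\longrightarrow\frac{d+1+\tau}{4+2\tau}\quad\text{as }L\to\infty .
\]
Choosing $\tau$ small and then $L$ large gives $s'>s$.

For $d\ge4$, take $\tau=\frac12$ and $L$ so large that $K=M$ and $\epsilon=b/M$. Then \eqref{eq:count} reads $N(\eta)\ge c_2\delta_j\epsilon^{-2j}$. The numbers $a_j=\epsilon^{2j}\omega(\epsilon^{2j})$ are summable, because $\omega$ is monotone and integrable. Choose a summable sequence $a_j'>0$ with $a_j'/a_j\to\infty$, and put
\[
\delta_j=2^{-j-1}+c_3\sum_{i\ge0}2^{-i}a'_{j+i},
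\]
with $c_3>0$ such that $\sum_j\delta_j=1$. Fix $i\ge0$ with $\epsilon^{2i}\le c_2\epsilon^2$. Then $\omega(\eta)\le\epsilon^{-2(j+i)}a_{j+i}$, whence $N(\eta)/\omega(\eta)\gtrsim a'_{j+i}/a_{j+i}\to\infty$.

The last assertion follows from Proposition~\ref{prop:run}.
\end{proof}

By Corollary~\ref{cor:int}, no non-integrable $\omega$ can be exceeded in this way. For $d\ge4$, Theorem~\ref{thm:lower} therefore identifies exactly which non-increasing functions are eventual lower bounds for the iteration count.

Define the \emph{exponent} of a class of OCPs as the supremum of $\limsup_{\eta\to0}\ln N(\eta)/\ln(1/\eta)$ over its problems, admissible penalties and initial controls.

\begin{corollary}\label{cor:exp}
Under Assumption~\ref{as:data}, the exponent of ESSA is:
\begin{enumerate}
\item $\min\{1,(n+1)/4\}$ for the OCPs with $n$ states and either $k=0$ or $T\le h_1$;
\item $1/2$, $3/4$ and $1$ for P1 with two, three and at least four patches, respectively;
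\item for one state and arbitrary horizons, $1/2$ without delays, at least $3/4$ with one delay, and $1$ with two or more.
\end{enumerate}
\end{corollary}
\begin{proof}
In P1, the variables $x_j=\ln(S_j/S_{d+1})$, $j\le d$, satisfy $\dot x_j=-(1-u)(\varphi_j-\varphi_{d+1})$, and the running cost depends only on $(t,x,u)$. Thus the same functional $J$ arises from a delay-free OCP with $d$ states that satisfies Assumption~\ref{as:data}. Being an $a$-run depends only on $J$. Items 1 and 2 now follow from Theorems~\ref{thm:upper} and \ref{thm:lower} and Corollary~\ref{cor:int}. Item 3 follows in the same way from P2.
\end{proof}

\begin{remark}
In P1 the horizon does not exceed the delay, so the delay acts through the history, which supplies irregular time-dependent coefficients to an autonomous model. These histories are purpose-built and contain infinitely many pulses. The results describe the worst case of the continuous-time iteration. They make no claim about typical data, or about the limit $\eta\to0$ on a fixed grid.
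\end{remark}

\section{Conclusions}

For smooth control-affine OCPs with box constraints and a positive diagonal quadratic control cost, the $O(1/\eta)$ bound of \cite{KCG} improves to $O(\eta^{-1/2})$ with one state and to $O(\eta^{-3/4})$ with two, provided that there are no delays or $T\le h_1$. Both exponents are sharp. The exponent $1$ cannot be lowered with three states, four epidemic patches, or one state and two delays. With one more state, patch or delay, every non-increasing integrable rate can be exceeded. The exact exponent for one state and one delay on long horizons, which lies in $[3/4,1]$, is not determined here.

\end{document}
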